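# Asymptotic normality of the smooth monotone response estimator at points of positive slope: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the penalized least squares estimator of Pal and Banerjee for a monotone regression function in a one-parameter exponential family. We give a short, self-contained proof of its asymptotic normality at interior points of positive slope. The proof uses their smoothness and design assumptions, and covers their whole range $n^{-2/3}\ll\lambda\ll n^{-2/5}$ of smoothing parameters. The fitted values are written exactly as a geometric moving average plus a term involving the Lagrange multipliers, and each multiplier is bounded by maxima of two random walks. No convex minorant or Kiefer–Wolfowitz theorem is needed. The condition on the slope is not listed in the original statement. We show that it is necessary: under the same assumptions, the normalized error tends to zero at every interior point of zero slope.

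*Key words:* monotone response models, smoothing spline, Lagrange multiplier, maximal inequality

## 1 Introduction

Regression functions in dose-response studies, epidemiology and reliability are often believed to be both monotone and smooth. Isotonic regression uses only the first property and returns a step function. Mukerjee (1988) and Mammen (1991) combined it with kernel smoothing, while Tantiyaswasdikul & Woodroofe (1994) added a roughness penalty to the least squares criterion. Pal & Woodroofe (2007) proved asymptotic normality of the penalized estimator for fixed designs and additive errors. Pal & Banerjee (2008), PB from now on, carried the method over to *monotone response models*. Our references to their results follow the manuscript version of their paper.

In such a model one observes independent copies $(Z_i,X_i)$, $1\le i\le n$, of a pair $(Z,X)$. The covariate $Z$ has density $f$ and distribution function $F$. Given $Z=z$, the response has density $p(\cdot,\psi(z))$, where
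$$p(x,\theta)=\exp[\theta T(x)-B(\theta)]\,h(x),\qquad \theta\in\Theta .$$
Here $\Theta$ is an open interval, $B''>0$, and $\psi$ is non-decreasing. The regression function is $m(z)=E[T(X)\mid Z=z]=B'(\psi(z))$. Normal, binary and Poisson regression are examples.

The main theorem of PB gives a normal limit for their estimator $\hat m(z_0)$. Their proof, modelled on that of Pal & Woodroofe (2007), has three parts. The integrated estimator is first compared with the greatest convex minorant of the cumulative sum diagram. A Kiefer–Wolfowitz theorem, adapted from Pal & Woodroofe (2006) and proved elsewhere, then shows that it nearly solves a linear differential equation. Finally, bounds on slopes and spacings transfer the result to the covariate scale. For monotone P-splines, Shen & Wang (2011) also pass from the optimality conditions to a differential equation.

The hard step is the Kiefer–Wolfowitz theorem, which bounds the largest gap between the diagram and its minorant. It also costs a logarithm, and Durot & Tocquet (2003) showed for fixed designs that the order $(\log n/n)^{2/3}$ of this gap is exact. At a single point the gap is known to have order $n^{-2/3}$; see Wang (1994), and Theorem 2.6 of Durot & Lopuhaä (2014), who work with an approximating process.

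We keep the recurrence of Tantiyaswasdikul & Woodroofe, which we rederive, and the idea of Pal & Woodroofe of treating the constraint as a perturbation of a linear equation. The simplification is to bound that perturbation directly. It consists of the Lagrange multipliers, and the fit is flat wherever a multiplier is positive. Following the flat stretch to one of its ends bounds the multiplier by the maximum of a random walk with negative drift. Only the mean of this maximum is needed. This argument, Lemma 1 below, replaces both the comparison with the minorant and the Kiefer–Wolfowitz theorem. It is related to Property C of PB, and it borrows the pairing of flat stretches with martingale maxima from risk bounds for ordinary isotonic regression (Meyer & Woodroofe (2000), Zhang (2002)).

We also solve the difference equation exactly and use monotonicity to pass to the covariate scale, so the other two parts of the earlier proof are not needed. The only results quoted are the inequalities of Dvoretzky–Kiefer–Wolfowitz and of Ville, and Lyapunov's central limit theorem.

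Section 2 defines the estimator and gives an exact formula for it. Section 3 contains the limit theorem. The appendix proves the remainder bound and, separately, the necessity of a positive slope.

## 2 The Smooth Estimator

### 2.1 Characterization and properties

Let $Z_{(1)}<\dots<Z_{(n)}$ be the ordered covariates, and let $T_i$ be the value of $T(X)$ paired with $Z_{(i)}$. For $\lambda>0$, let $\hat\phi$ minimize
$$\frac1n\sum_{i=1}^n\,[T_i-\phi(i/n)]^2+\lambda\int_0^1\phi'(t)^2\,dt$$
over non-decreasing, absolutely continuous functions on $[0,1]$. The estimator is $\hat m=\hat\phi\circ\bar F_n$, where $\bar F_n$ is a continuous distribution function that interpolates the points $(Z_{(i)},i/n)$ linearly. Put
$$\beta=\lambda^{-1/2},\qquad b=n/\beta .$$

For given values at the points $i/n$, the integral is smallest when $\phi$ is linear between these points and constant on $[0,1/n]$. Hence the values $\phi_i=\hat\phi(i/n)$ are the unique minimizer of
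$$Q=\sum_{i=1}^n(T_i-\phi_i)^2+b^2\sum_{j=1}^{n-1}(\phi_{j+1}-\phi_j)^2\quad\text{subject to }\phi_1\le\dots\le\phi_n .$$
Write $x^+=\max(x,0)$, and define
$$r_j=\sum_{i=1}^j(\phi_i-T_i),\qquad \mu_j=(-r_j)^+,\qquad 0\le j\le n .$$

**Proposition 1** (Tantiyaswasdikul & Woodroofe). *We have $r_0=r_n=0$ and*
$$b^2(\phi_{j+1}-\phi_j)=r_j^+=r_j+\mu_j,\qquad 1\le j<n. \tag{1}$$
*In particular, $\phi_{j+1}=\phi_j$ whenever $r_j<0$.*

**Proof:** Use as coordinates the free variable $\phi_n$ and the increments $d_j=\phi_{j+1}-\phi_j\ge0$. Then $\partial Q/\partial\phi_n=2r_n$ and $\partial Q/\partial d_j=2(b^2d_j-r_j)$. At the minimum the first derivative vanishes. The second is non-negative, and vanishes if $d_j>0$. This gives (1). $\square$

Thus $\mu_j$ is, up to a factor 2, the Lagrange multiplier of the constraint $\phi_j\le\phi_{j+1}$.

### 2.2 An exact kernel representation

Let $q\in(0,1)$ solve $b^2(1-q)^2=q$, and set
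$$w_l=\frac{1-q}{1+q}\,q^{|l|},\qquad l\in\mathbb Z .$$
These are the classical weights of two-sided exponential smoothing, a discrete form of the equivalent kernel in the sense of Silverman (1984). Write $\Delta x_i=x_{i+1}-2x_i+x_{i-1}$. Substitution shows that $w_l-b^2\Delta w_l$ equals 1 for $l=0$ and 0 otherwise. Every bounded sequence therefore satisfies
$$x_k=\sum_{i\in\mathbb Z}w_{i-k}\,(x_i-b^2\Delta x_i). \tag{2}$$

Extend our sequences to $\mathbb Z$ by setting $T_i=\phi_i=\phi_1$ for $i<1$, $T_i=\phi_i=\phi_n$ for $i>n$, and $r_j=\mu_j=0$ for $j\notin[0,n]$. Then (1) and the relation $r_j-r_{j-1}=\phi_j-T_j$ hold for all integers $j$. Taking differences in (1) gives $\phi_i-b^2\Delta\phi_i=T_i-\mu_i+\mu_{i-1}$. By (2),
$$\phi_k=\sum_{i\in\mathbb Z}w_{i-k}T_i+\sum_{j=1}^{n-1}(w_{j+1-k}-w_{j-k})\,\mu_j . \tag{3}$$

Since $b(1-q)=\sqrt q$, we have $q\to1$ as $b\to\infty$. Summing geometric series gives
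$$\sum_l w_l=1,\qquad \sum_l l^2w_l=2b^2,\qquad b\sum_l w_l^2=\frac{\sqrt q\,(1+q^2)}{(1+q)^3}\to\frac14 . \tag{4}$$
Once $q\ge1/4$, we also have, for all $L>0$,
$$w_l\le\frac1b,\qquad |w_{l\pm1}-w_l|\le\frac{2w_l}{b},\qquad \sum_{|l|>L}w_l\le2q^L\le 2e^{-L/(2b)} . \tag{5}$$

## 3 Large Sample Properties

The following assumptions of PB are in force for the rest of the paper.

(a) The support of $Z$ is a compact interval $H$, and $z_0$ is an interior point of $H$.

(b) Both $\psi$ and $F$ are twice continuously differentiable on $H$.

(c) The density $f$ is positive on $H$.

(d) $\lambda n^{2/3}\to\infty$ and $\lambda n^{2/5}\to0$.

By (a)–(c), the function $g=m\circ F^{-1}$ is non-decreasing and twice continuously differentiable on $[0,1]$. At $t_0=F(z_0)\in(0,1)$, its derivative has the same sign as $\psi'(z_0)$. Assumption (d) says that $n^{2/3}\ll b\ll n^{4/5}$, so
$$n^{1/3}/b=o(b^{-1/2}),\qquad b^2/n^2=o(n^{-2/5}),\qquad n^{-2/5}=o(b^{-1/2}). \tag{6}$$
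Call a quantity *negligible* if it is $O(n^{-p})$ for every $p$. By (5) and (d), the tail $\sum_{|l|>\eta n}w_l$ is negligible for each fixed $\eta>0$.

We argue conditionally on the covariates. Let $F_n$ be their empirical distribution function. The inequality of Dvoretzky, Kiefer & Wolfowitz (1956) states that $P(\sup|F_n-F|>\epsilon)\le Ce^{-2n\epsilon^2}$ for an absolute constant $C$. By the Borel–Cantelli lemma, almost every covariate sequence has no ties and satisfies $\sup|F_n-F|=O(n^{-2/5})$. Fix such a sequence, and write $E_Z$ for the conditional expectation.

Put $k_0=nF_n(z_0)$. For large $n$, monotonicity of $\hat\phi$ gives
$$\phi_{k_0}\le\hat m(z_0)\le\phi_{k_0+1}. \tag{7}$$
From now on, $k$ denotes either $k_0$ or $k_0+1$. With $m_i=m(Z_{(i)})$, we have
$$k/n=t_0+O(n^{-2/5}),\qquad \max_{1\le i\le n}|m_i-g(i/n)|=O(n^{-2/5}). \tag{8}$$

The errors $U_i=T_i-m_i$, $1\le i\le n$, are conditionally independent with mean zero. Their parameters $\theta_i=\psi(Z_{(i)})$ lie in the compact set $\psi(H)\subset\Theta$. So there are constants $K,s_0>0$ such that
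$$\log E_Z\,e^{sU_i}=B(\theta_i+s)-B(\theta_i)-sB'(\theta_i)\le Ks^2,\qquad |s|\le s_0 . \tag{9}$$

The next proposition reduces the estimator to a weighted sum of the errors. It is proved in A.1 and A.2.

**Proposition 2.** *Assume (a)–(d) and $\psi'(z_0)>0$. For almost every covariate sequence,*
$$E_Z\Big|\phi_k-m(z_0)-\sum_{i=1}^nw_{i-k}U_i\Big|=O\big(n^{-2/5}+n^{1/3}/b\big)=o(b^{-1/2}).$$

The theorem of PB now reads as follows.

**Theorem 1.** *Assume (a)–(d) and $\psi'(z_0)>0$. Then*
$$\sqrt{n/\beta}\,\big(\hat m(z_0)-m(z_0)\big)\Rightarrow N\big(0,\;B''(\psi(z_0))/4\big).$$

In particular, $\hat\psi(z_0)=(B')^{-1}(\hat m(z_0))$ is defined with probability tending to one, and the delta method applies to it.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\sqrt{n/\beta}\,\big(\hat\psi(z_0)-\psi(z_0)\big)\Rightarrow N\big(0,\;1/[4B''(\psi(z_0))]\big).$$

**Proof of Theorem 1:** The sum $\sqrt b\sum_{i=1}^nw_{i-k}U_i$ has conditional variance $\sum_{i=1}^n bw_{i-k}^2B''(\theta_i)$. Uniformly in $i$, we have $B''(\theta_i)=v(i/n)+o(1)$, where $v=B''\circ\psi\circ F^{-1}$ is continuous. The weights $bw_l^2$ have total mass tending to $1/4$ by (4). Since $bw_l^2\le w_l$, their mass on $|l|>\eta n$ is negligible for each $\eta>0$. Hence the variance tends to $v(t_0)/4=B''(\psi(z_0))/4$.

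By (9), the third absolute moments of the $U_i$ are uniformly bounded. By (5), therefore,
$$\sum_{i=1}^nE_Z\big|\sqrt b\,w_{i-k}U_i\big|^3=O(b^{-1/2})\to0 .$$
Lyapunov's theorem and Proposition 2 show that, conditionally, $\sqrt b\,(\phi_k-m(z_0))$ has the stated normal limit for both $k=k_0$ and $k=k_0+1$. By (7), the conditional distribution function of $\sqrt b\,(\hat m(z_0)-m(z_0))$ lies between those of these two variables, so it has the same limit. Dominated convergence removes the conditioning. $\square$

**Remark 1:** PB take $\psi$ to be increasing but do not list the condition $\psi'(z_0)>0$. A positive derivative is a standard hypothesis in Kiefer–Wolfowitz theorems of the kind they invoke. The next result, proved in A.3, shows that their conclusion is false whenever the condition fails. Thus Theorem 1 covers every case in which the original statement is true.

**Proposition 3.** *Assume (a)–(d) and $\psi'(z_0)=0$. Then $\sqrt{n/\beta}\,(\hat m(z_0)-m(z_0))\to0$ in probability.*

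**Remark 2:** After normalization, the remainder in Proposition 2 of PB contains a term $O_P((\lambda n^{2/3})^{-1/4}\log n)$. This bound tends to zero only if $\lambda n^{2/3}/(\log n)^4\to\infty$. Our corresponding term is $n^{1/3}/\sqrt b=(\lambda n^{2/3})^{-1/4}$, which tends to zero throughout (d). No logarithm appears because (3) involves an average of the multipliers, so their maximum never has to be bounded.

**Remark 3:** One might try to avoid the multipliers by showing that the unconstrained minimizer $\tilde\phi$ of $Q$ is monotone with probability tending to one, as suggested in Remark 1 of PB. This fails at the boundary. The first normal equation is $b^2(\tilde\phi_2-\tilde\phi_1)=\tilde\phi_1-T_1$. Extending the data and $\tilde\phi$ by reflection about $1/2$ and $n+1/2$, and applying (2), shows that $\tilde\phi_1\to g(0)$ in probability. But $T_1$ has a non-degenerate limit law with mean $g(0)$. So $P(\tilde\phi_2<\tilde\phi_1)$ stays bounded away from zero.

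## Conclusion

Under (a)–(d), the normal limit of PB holds exactly when $\psi'(z_0)>0$. In that case the multipliers near $z_0$ have mean $O(n^{1/3})$, and they enter (3) with total absolute weight $O(1/b)$. Their effect is smaller than the noise level $b^{-1/2}$ as soon as $\lambda n^{2/3}\to\infty$. The other condition, $\lambda n^{2/5}\to0$, makes the bias smaller than the noise.

## A. Appendix

### A.1 Preliminaries

Fix $0<s\le s_0$, a sign $\pm$, and distinct indices $i_1,\dots,i_p$ in $[1,n]$. By (9), the sequence $\exp\{s\sum_{l\le L}(\pm U_{i_l}-Ks)\}$, $0\le L\le p$, is a non-negative supermartingale starting at 1. By the inequality of Ville (1939), such a process ever reaches $e^x$ with probability at most $e^{-x}$. Integrating over $x>0$ gives
$$E_Z\max_{0\le L\le p}\ \sum_{l=1}^L(\pm U_{i_l}-Ks)\le\frac1s . \tag{10}$$
This way of bounding a walk with negative drift is familiar from queueing theory (Kingman (1964)).

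**Lemma 1.** *For $1\le j<n$ and $0<s\le s_0$,*
$$E_Z\,\mu_j\le\frac2s+Ks\cdot\#\{1\le i\le n:\ |m_i-m_j|\le Ks\}.$$

**Proof:** Suppose first that $\phi_j\ge m_j$. Let $a$ be the largest index in $[0,j]$ with $r_a\ge0$. By Proposition 1, $\phi_i=\phi_j$ for $a<i\le j$. Since the $m_i$ are non-decreasing,
$$\mu_j\le r_a-r_j=\sum_{a<i\le j}(T_i-\phi_j)\le\sum_{a<i\le j}\big(U_i-|m_i-m_j|\big).$$
If instead $\phi_j<m_j$, let $c$ be the smallest index in $[j,n]$ with $r_c\ge0$. Then $\phi_i=\phi_j$ for $j<i\le c$, and
$$\mu_j\le r_c-r_j=\sum_{j<i\le c}(\phi_j-T_i)\le\sum_{j<i\le c}\big(-U_i-|m_i-m_j|\big).$$
In both sums use $-|m_i-m_j|\le-Ks+Ks\,1\{|m_i-m_j|\le Ks\}$. In either case,
$$\mu_j\le\max_{0\le a\le j}\sum_{a<i\le j}(U_i-Ks)+\max_{j\le c\le n}\sum_{j<i\le c}(-U_i-Ks)+Ks\cdot\#\{i:|m_i-m_j|\le Ks\},$$
because both maxima are non-negative. Apply (10) to each of them. $\square$

### A.2 Proof of Proposition 2

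Choose $\eta,\gamma>0$ such that $[t_0-3\eta,t_0+3\eta]\subset(0,1)$ and $g'\ge\gamma$ on this interval. By (3), the quantity to be bounded is
$$\Big(\sum_{i=1}^nw_{i-k}m_i-m(z_0)\Big)+\sum_{j=1}^{n-1}(w_{j+1-k}-w_{j-k})\mu_j+\sum_{i\notin[1,n]}w_{i-k}T_i=I_1+I_2+I_3 .$$

*The bias.* By (8) and Taylor's formula, uniformly in $1\le i\le n$,
$$m_i=m(z_0)+g'(k/n)\,\frac{i-k}{n}+O\Big(\frac{(i-k)^2}{n^2}+n^{-2/5}\Big).$$
Sum against $w_{i-k}$ over $|i-k|\le\eta n$. The linear term cancels by symmetry, and the omitted weights have negligible mass. By (4) and (6), $I_1=O(b^2/n^2+n^{-2/5})=O(n^{-2/5})$.

*The multipliers.* Take $s=n^{-1/3}$ and let $n$ be large. If $|j-k|\le\eta n$, then $|j/n-t_0|\le2\eta$. Monotonicity of $g$ then gives, for all $1\le i\le n$,
$$|g(i/n)-g(j/n)|\ge\gamma\min(|i-j|/n,\ \eta)\ge\gamma\eta\,|i-j|/n .$$
By (8), the inequality $|m_i-m_j|\le Ks$ thus forces $|i-j|=O(n^{2/3})$. Lemma 1 yields $E_Z\mu_j=O(n^{1/3})$, uniformly over these $j$. For the remaining $j$ it yields $E_Z\mu_j=O(n)$, and their weights have negligible mass. By (5),
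$$E_Z|I_2|\le\frac2b\sum_{j=1}^{n-1}w_{j-k}\,E_Z\mu_j=O(n^{1/3}/b).$$

*The boundary.* Comparing $Q$ with its value at the zero vector gives $\sum_{i=1}^n(T_i-\phi_i)^2\le\sum_{i=1}^nT_i^2$. Hence
$$E_Z\max(|\phi_1|,|\phi_n|)\le2E_Z\Big(\sum_{i=1}^nT_i^2\Big)^{1/2}=O(\sqrt n). \tag{11}$$
Each $T_i$ in $I_3$ equals $\phi_1$ or $\phi_n$, and the weights in $I_3$ have negligible mass. So $E_Z|I_3|$ is negligible.

These three bounds and (6) prove the proposition. $\square$

### A.3 Proof of Proposition 3

This subsection is not needed for Theorem 1. By (7) and dominated convergence, it suffices to show that $E_Z|\phi_k-m(z_0)|=o(b^{-1/2})$.

Fix $M\ge1$, put $N=\lceil Mb\rceil$, and let $\ell$ be either $k-N$ or $k+N$. Then $\ell/n\to t_0$. Since $g'(t_0)=0$, (6) and (8) give, uniformly in $1\le i\le n$,
$$|m_i-m(z_0)|=O\big((i-\ell)^2/n^2+n^{-2/5}\big). \tag{12}$$

We first bound $r_\ell$ from above. From (1) and $r_j-r_{j-1}=\phi_j-T_j$, we get $r_j-b^2\Delta r_j=b^2(T_{j+1}-T_j)-\mu_j$ for all integers $j$. As $\mu_j\ge0$, formula (2) and summation by parts give
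$$r_\ell\le b^2\sum_{i\in\mathbb Z}(w_{i-1-\ell}-w_{i-\ell})\,\big(T_i-m(z_0)\big).$$
By (5), the coefficient of $T_i-m(z_0)$ is at most $2bw_{i-\ell}$ in absolute value. The terms with $i\notin[1,n]$ are negligible in mean, by (11). In the other terms write $T_i-m(z_0)=(m_i-m(z_0))+U_i$. The first parts contribute $O(bn^{-2/5})=o(\sqrt b)$, by (4), (6) and (12). The errors contribute a centred sum of variance at most $C_1^2b$, where $C_1^2=4\max_HB''\circ\psi$ does not depend on $M$. Therefore
$$E_Z\,r_\ell^+\le(C_1+o(1))\sqrt b . \tag{13}$$

Now take $c=k+N$, and let $a$ be the largest index in $[0,k-1]$ with $r_a\ge0$. By Proposition 1, $\phi_{a+1}=\phi_k$. Hence
$$(c-a)\,\phi_k\le\sum_{a<i\le c}\phi_i=\sum_{a<i\le c}T_i+r_c-r_a\le(c-a)\,m_c+\sum_{a<i\le c}U_i+r_c^+ .$$
Put $s=N^{-1/2}$ and $V=\max_{0\le a'\le c}\sum_{a'<i\le c}(U_i-Ks)\ge0$. Since $c-a\ge N$,
$$\phi_k\le m_{k+N}+Ks+(V+r_{k+N}^+)/N .$$

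For the other direction take $a=k-N$, and let $c$ be the smallest index in $[k,n]$ with $r_c\ge0$. Then $\phi_c=\phi_k$, so
$$(c-a)\,\phi_k\ge\sum_{a<i\le c}\phi_i\ge(c-a)\,m_a+\sum_{a<i\le c}U_i-r_a^+ .$$
With $V'=\max_{a\le c'\le n}\sum_{a<i\le c'}(-U_i-Ks)\ge0$, this gives
$$\phi_k\ge m_{k-N}-Ks-(V'+r_{k-N}^+)/N .$$

For large $n$, (10) shows that $V$ and $V'$ have conditional mean at most $\sqrt N$. By (6) and (12), $m_{k\pm N}-m(z_0)=o(b^{-1/2})$. Together with (13), the two bounds on $\phi_k$ yield
$$\limsup_{n\to\infty}\sqrt b\;E_Z|\phi_k-m(z_0)|\le\frac{2(K+1)}{\sqrt M}+\frac{2C_1}{M}.$$
Letting $M\to\infty$ completes the proof. $\square$
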